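# Probabilistic error at and beyond the median for estimating linear functionals

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear functional is estimated from Gaussian observations over a finite union of convex parameter spaces with a common point. Accuracy is measured by the smallest error that a possibly randomized estimator exceeds with probability at most $\alpha$. For $\alpha<1/2$ this error is known to be governed by the modulus of continuity. We treat every $\alpha$.

If $1/(m+1)<1-\alpha<1/m$, the minimax error is determined up to constants by an $(m+1)$-point modulus. At the critical levels $1-\alpha=1/m$, which include the median error, it lies between two explicit two-scale moduli. The lower one gives the exact order for symmetric spaces and for unions of at most $m$ spaces. The upper one is attained by an example with three spaces. Thus the median error can have a rate of its own, in which $n$ is replaced by $n/\log n$ or even by $n/\log^2 n$.

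Rate optimal adaptation over nested unions is always possible for $\alpha<1/2$. It is shown to fail in general for every $\alpha\ge 1/2$, and the best success probability that can be guaranteed is found.

## 1. Introduction

The difficulty of estimating a linear functional $Tf$ over a parameter space $\mathcal G$ is usually expressed through the modulus of continuity

$$\omega(\varepsilon,\mathcal G)=\sup\{|Tg-Tf|:\ \|g-f\|\le\varepsilon,\ f,g\in\mathcal G\}.$$

It determines the minimax rate over convex spaces [9,8] and over fixed finite unions of convex spaces with pairwise nonempty intersections [3]. Adaptation is more sensitive to the measure of performance. Under mean squared error it typically costs a logarithmic factor [11], and sometimes much more [4].

Cai and Low [5] studied probabilistic error. For a tolerance level $\alpha$, set

$$r(\hat T,\mathcal G,\alpha)=\inf\Big\{d:\ \sup_{f\in\mathcal G}P_f(|\hat T-Tf|>d)\le\alpha\Big\},\qquad r(\mathcal G,\alpha)=\inf_{\hat T}r(\hat T,\mathcal G,\alpha).$$

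They showed that over such unions $r(\mathcal G,\alpha)$ is of order $\omega(n^{-1/2},\mathcal G)$, and that one estimator attains this order simultaneously over finitely many nested unions. Juditsky and Nemirovski [10] obtained near optimal estimators over unions in more general observation schemes. Ma, Verchand and Samworth [13] developed general lower bounds for such minimax quantiles.

The optimality statements in [5] and [10] require $\alpha<1/2$, because they rest on two-point lower bounds. A coin toss finds the right one of two points half of the time. So these results say nothing about the order of $r(\mathcal G,1/2)$, the minimax median absolute error, or about any lower quantile of the error. This paper asks what happens there.

Over a convex space the rate does not change. Over a union it does. Suppose that $f$ has smoothness $\beta_1\le1$ on one side of the origin and $\beta_2<\beta_1$ on the other, and that we do not know which side is which. For estimating $f(0)$, Section 4.1 gives

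$$r(\mathcal G,\alpha)\asymp\begin{cases}n^{-\beta_2/(2\beta_2+1)},&\alpha<1/2,\\ (\log n/n)^{\beta_1/(2\beta_1+1)},&\alpha=1/2,\\ n^{-\beta_1/(2\beta_1+1)},&\alpha>1/2.\end{cases}\tag{1}$$

Here Lepski's logarithm appears in a minimax problem with bounded loss.

Section 2 develops the minimax theory for finite unions of convex spaces with a common point. The rate can change only where $1-\alpha$ is the reciprocal of an integer, and between these critical levels it is given by a multi-point modulus. At the critical levels we find the exact order when the spaces are symmetric or few in number. Otherwise we give upper and lower bounds, neither of which can be improved in general. Section 3 treats adaptation and shows that $\alpha<1/2$ is exactly the range in which the adaptation theorem of [5] holds. Section 4 contains examples, including one where the median error carries a squared logarithm. Proofs are in Section 5.

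Several ingredients come from elsewhere. Reporting a short list of candidates is the idea of list-decodable learning [7] and list estimation [16], and lower bounds for lists of size $m$ based on $m+1$ test points appear in [17]. Unbiased estimation of polynomials and priors with matching moments are used as in [12,6]. The critical levels require beating a random guess by a very small margin. For this we use Newman's rational approximation [14] in the manner of Beigel, Reingold and Spielman [1]. The matching lower bound uses a theorem of Sherstov [15].

## 2. Minimax theory

We observe the white noise process $dY(t)=f(t)\,dt+\sigma\,dW(t)$ on $[-\frac12,\frac12]$, or the infinite sequence $Y(i)=f(i)+\sigma\xi_i$ with i.i.d. standard normal $\xi_i$. Here $\sigma=n^{-1/2}$. Write $H$ for $L_2$ or $\ell_2$, so that $\langle u,Y\rangle\sim N(\langle u,f\rangle,\sigma^2\|u\|^2)$ for $u\in H$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$. Estimators may be randomized throughout.

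Let $\mathcal F_1,\dots,\mathcal F_k$ be convex spaces with a common point, and put $\mathcal G=\bigcup_i\mathcal F_i$. For points $g_0,\dots,g_m$ define their gap and their spread by

$$\operatorname{gap}(g_0,\dots,g_m)=\min_{a\ne b}|Tg_a-Tg_b|,\qquad \operatorname{spr}(g_0,\dots,g_m)=2\inf_{x\in H}\max_a\|g_a-x\|.$$

The *modulus of order $m$* is

$$\omega_m(\varepsilon,\mathcal G)=\sup\{\operatorname{gap}(g_0,\dots,g_m):\ g_a\in\mathcal G,\ \operatorname{spr}(g_0,\dots,g_m)\le\varepsilon\}.$$

Thus $\omega_1=\omega$ and $\omega_1\ge\omega_2\ge\cdots$. Shrinking towards the common point shows that

$$\omega_m(C\varepsilon,\mathcal G)\le C\,\omega_m(\varepsilon,\mathcal G),\qquad C\ge1.\tag{2}$$

### 2.1. Noncritical levels

**Theorem 1.** *Let $\mathcal G$ be a union of $k$ convex spaces with a common point. Let $m\ge1$ and $\frac1{m+1}<1-\alpha<\frac1m$, and put $\eta=\frac{1-m(1-\alpha)}{(m+1)k^m}$. Then*

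$$\tfrac12\,\omega_m\big(2(z_\alpha+z_{1/(m+1)})\sigma,\mathcal G\big)\le r(\mathcal G,\alpha)\le\tfrac12\,\omega_m(2z_\eta\sigma,\mathcal G).$$

*Hence $r(\mathcal G,\alpha)\asymp\omega_m(\sigma,\mathcal G)$, with constants depending only on $\alpha$ and $k$. The lower bound needs only $1-\alpha>\frac1{m+1}$.*

For $m=1$ the lower bound is that of [5], and the upper bound is essentially that of [10]. If $\mathcal G$ is convex, then $\omega_m=\omega/m$, which explains why all levels share one rate. If $m\ge k$, two of any $m+1$ points lie in the same space, so $\omega_m(\varepsilon,\mathcal G)\asymp\max_i\omega(\varepsilon,\mathcal F_i)$. As $\alpha$ grows, the rate therefore improves in at most $k-1$ steps to the one available when the space containing $f$ is known.

### 2.2. The median and the other critical levels

Now let $1-\alpha=1/m$ with $m\ge2$. If $m$ parameters with different values of $T$ are almost indistinguishable, an estimator must divide nearly all of its probability among them. Almost nothing is left for a further parameter, even one that is many standard deviations away. This suggests the *two-scale modulus*

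$$\omega_m(\delta,\varepsilon,\mathcal G)=\sup\{\operatorname{gap}(g_0,\dots,g_m):\ g_a\in\mathcal G,\ \operatorname{spr}(g_1,\dots,g_m)\le\delta,\ \operatorname{spr}(g_0,\dots,g_m)\le\varepsilon\}.$$

It satisfies (2) jointly in $(\delta,\varepsilon)$. For $p=1,2$ put

$$\Omega_p=\sup_{\lambda\ge1}\ \omega_m\big(\sigma e^{-\lambda^p},\ \sigma\lambda,\ \mathcal G\big),$$

so that $\Omega_2\le\Omega_1$.

**Theorem 2.** *Let $\mathcal G$ be a union of $k$ convex spaces with a common point, and let $m\ge2$. There are constants $c,C>0$, depending only on $k$ and $m$, such that*

$$c\,\Omega_2\le r(\mathcal G,1-\tfrac1m)\le C\,\Omega_1.\tag{3}$$

*If every $\mathcal F_i$ is symmetric about the common point, or if $k\le m$, then*

$$c\,\Omega_2\le r(\mathcal G,1-\tfrac1m)\le C\,\Omega_2.\tag{4}$$

Outside the two cases covered by (4), the theorem does not identify the rate for each individual $\mathcal G$. However, Theorem 5 shows that the upper bound in (3) is attained, and that (4) fails, already for $m=2$ and $k=3$.

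**Corollary 1.** *In the setting of Theorem 2, suppose that $T$ is not constant on $\mathcal G$ and that $\omega(\varepsilon,\mathcal G)=O(\varepsilon^b)$ as $\varepsilon\to0$ for some $b>0$. Then, as $n\to\infty$,*

$$r(\mathcal G,1-\tfrac1m)=O\Big(\omega_m\big(\sqrt{\log^2 n/n},\ \mathcal G\big)\Big).$$

*Under either condition for (4), $\log^2n$ can be replaced by $\log n$.*

To see this, note that $\omega_m(\delta,\varepsilon,\mathcal G)\le\min\{\omega(\delta,\mathcal G),\omega_m(\varepsilon,\mathcal G)\}$. The terms of $\Omega_p$ with $\lambda^p\ge b^{-1}\log n$ are therefore $O(1/n)$. By (2), the others are $O(\omega_m(\sigma(\log n)^{1/p},\mathcal G))$. Finally, a segment on which $T$ varies shows that $\omega_m(\sigma,\mathcal G)$ is at least of order $\sigma$.

## 3. Adaptation

We first allow each space its own precision, with no nesting. For $d=(d_1,\dots,d_k)\in[0,\infty)^k$ let

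$$p_n(d)=\sup_{\hat T}\ \min_i\ \inf_{f\in\mathcal F_i}P_f(|\hat T-Tf|\le d_i).$$

Call points $g_a\in\mathcal F_{i_a}$, $0\le a\le m$, *$d$-separated* if the intervals $[Tg_a-d_{i_a},\,Tg_a+d_{i_a}]$ are pairwise disjoint. Let $\varepsilon_m(d)$ be the infimum of the spread of $m+1$ such points, with $\inf\emptyset=\infty$.

**Theorem 3.** *For any convex spaces $\mathcal F_1,\dots,\mathcal F_k$ and every $m\ge1$,*

$$\frac1m\Big\{1-(m+1)k^m\,\Phi\Big(-\frac{\varepsilon_m(d)}{2\sigma}\Big)\Big\}\le p_n(d)\le\Phi\Big(\frac{\varepsilon_m(d)}{2\sigma}-z_{1/(m+1)}\Big),$$

*and there is an estimator whose success probability is at least the left side.*

The estimator computes a list of at most $m$ values from finitely many linear statistics and reports one of them at random. As a consequence, the success probability attached to a set of rates is quantized.

**Corollary 2.** *If the spaces have a common point, then for every sequence $d^{(n)}$,*

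$$\lim_{C\to\infty}\ \liminf_{n\to\infty}\ p_n(Cd^{(n)})\in\{1,\tfrac12,\tfrac13,\dots\}\cup\{0\}.$$

Indeed, shrinking gives $\varepsilon_m(Cd)\ge C\varepsilon_m(d)$ for $C\ge1$. Let $m$ be the least integer such that $\liminf\sqrt n\,\varepsilon_m(Cd^{(n)})>0$ for some $C$. The lower bound in Theorem 3 shows that the limit is at least $1/m$. If $m>1$, the upper bound with $m-1$ in place of $m$ shows that it is at most $1/m$. If no such $m$ exists, the upper bound shows that the limit is zero.

We now turn to the adaptation problem of [5]. Let $\mathcal G_j=\bigcup_{i\le k_j}\mathcal F_i$, where $1\le k_1\le\dots\le k_s=k$. The goal is to attain the order of $r(\mathcal G_j,\alpha)$ on every $\mathcal G_j$.

**Theorem 4.** *Let $0<\alpha<1$, $m=\lfloor1/(1-\alpha)\rfloor$ and $M=1+s(m-1)$.*

*(i) Suppose that the convex spaces $\mathcal F_i$ have a common point. For every $\eta>0$ there are a constant $C=C(\alpha,\eta,k,s)$ and an estimator such that*

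$$\min_{j\le s}\ \inf_{f\in\mathcal G_j}P_f\big(|\hat T-Tf|\le C\,r(\mathcal G_j,\alpha)\big)\ge\frac{1-\eta}M.\tag{5}$$

*(ii) Let $\alpha\ge1/2$ and $s\ge2$. There are such spaces, not depending on $n$, for which the left side of (5) is at most $1/M+o(1)$, for every fixed $C$ and every sequence of estimators.*

For $\alpha<1/2$ we have $M=1$, and (i) with $\eta=\alpha$ recovers rate optimal adaptation. For $\alpha\ge1/2$ and $s\ge2$ we have $1/M\le1/(m+1)<1-\alpha$. So in (ii) no estimator is rate optimal at level $\alpha$ over all the $\mathcal G_j$.

## 4. Examples

### 4.1. Lipschitz classes with unknown orientation

Let $Tf=f(0)$ in the white noise model. Partition $\{0<|x|\le\frac12\}$ into $\nu\ge2$ measurable pieces $S_1,\dots,S_\nu$, each of which meets $[-h,h]$ in measure at least $c_0h$ for all $h\le\frac12$. For $\nu=2$ these may be the two sides of the origin. Classes with different smoothness on the two sides appear in [4].

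Fix $1\ge\beta_1>\dots>\beta_\nu>0$. For each permutation $\pi$ let

$$\mathcal F_\pi=\{f\text{ measurable}:\ |f(x)-f(0)|\le|x|^{\beta_{\pi(i)}}\text{ for }x\in S_i,\ 1\le i\le\nu\},$$

and let $\mathcal G$ be the union of these symmetric convex spaces. Put

$$b_m=\beta_{\lfloor\nu/(m+1)\rfloor+1},\qquad q_m=\frac{2b_m}{2b_m+1}.$$

We claim that for $0<\delta,\varepsilon\le1$,

$$\omega_m(\varepsilon,\mathcal G)\asymp\varepsilon^{q_m}\quad(m\ge1),\qquad\omega_m(\delta,\varepsilon,\mathcal G)\asymp\min\{\delta^{q_{m-1}},\varepsilon^{q_m}\}\quad(m\ge2).\tag{6}$$

For the upper bounds let $l=\lfloor\nu/(m+1)\rfloor$. Each member of $\mathcal G$ has exponent at least $b_m$ on $l+1$ pieces. Since $(m+1)(l+1)>\nu$, two of any $m+1$ members share such a piece. If their values at $0$ differ by $\rho$, then on that piece they differ by at least $\rho/2$ whenever $|x|\le(\rho/4)^{1/b_m}$. This gives $\omega_m(\varepsilon,\mathcal G)\le C\varepsilon^{q_m}$. The two-scale modulus is at most $\min\{\omega_{m-1}(\delta,\mathcal G),\omega_m(\varepsilon,\mathcal G)\}$.

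For the lower bounds choose $\pi_1,\dots,\pi_m$ so that their sets of $\lfloor\nu/m\rfloor$ smoothest pieces are disjoint. Since $\nu-ml\ge l$, we can choose $\pi_0$ so that its $l$ smoothest pieces avoid the $l$ smoothest pieces of each of the others.

For small $\rho$ put $h(\beta)=(m\rho)^{1/\beta}$. On $S_i$ write $h_a=h(\beta_{\pi_a(i)})$, let $a^*$ maximize $h_a$ over $1\le a\le m$, and set

$$\phi(x)=a^*\rho\,\mathbf 1(|x|<h_{a^*}),\qquad g_a(x)=\begin{cases}a\rho,&|x|<h_a,\\ \phi(x),&\text{otherwise,}\end{cases}$$

with $g_a(0)=a\rho$. Then $g_a\in\mathcal F_{\pi_a}$ and the gap is $\rho$. The function $g_0$ differs from $\phi$ only where $|x|<\min(h_0,h_{a^*})\le h(b_m)$. The function $g_{a^*}$ equals $\phi$ on $S_i$, and the remaining $g_a$ differ from $\phi$ only where $|x|<h(b_{m-1})$. Hence

$$\operatorname{spr}(g_0,\dots,g_m)\le C\rho^{1/q_m},\qquad\text{and for }m\ge2,\quad\operatorname{spr}(g_1,\dots,g_m)\le C\rho^{1/q_{m-1}}.$$

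This proves (6).

Theorems 1 and 2 now give the rate at every level. With $m=\lfloor1/(1-\alpha)\rfloor$,

$$r(\mathcal G,\alpha)\asymp\begin{cases}(\log n/n)^{b_m/(2b_m+1)},&\text{if }1-\alpha=1/m\text{ and }b_{m-1}<b_m,\\ n^{-b_m/(2b_m+1)},&\text{otherwise.}\end{cases}$$

The exponent is a step function of $\alpha$, and a logarithm appears exactly at its jumps. The case $\nu=2$ is (1).

### 4.2. Three spaces meeting at a corner

The last two examples use finitely supported sequences. A few coordinates are given names, and $Tf$ is the sum of all the other coordinates, which we call the tail. Any value of $Tf$ can be produced by a tail of arbitrarily small norm.

Name four coordinates $v_1,v_2,w_1,w_2$, and let $\mathcal G$ be the union of

$$\mathcal F_1=\{Tf=v_1,\ \min(w_1,w_2)\ge(v_1-v_2)^2\},$$

$$\mathcal F_2=\{Tf=v_2,\ w_1\le0\},\qquad\mathcal F_3=\{Tf=v_2,\ w_2\le0\}.$$

These spaces are convex and contain $0$.

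Let $\varepsilon\le1$. If $f\in\mathcal F_1$ is within $\varepsilon$ of $\mathcal F_2\cup\mathcal F_3$, then $|v_1-v_2|\le\sqrt\varepsilon$. Together with the points whose named coordinates are $(t,0,t^2,t^2)$ and $(t,0,0,0)$, this gives $\omega(\varepsilon,\mathcal G)\asymp\sqrt\varepsilon$. Among any three points, two have $T$ equal to the same coordinate, so $\omega_m(\varepsilon,\mathcal G)\asymp\varepsilon$ for $m\ge2$. By Theorem 1 and monotonicity in $\alpha$, the rate is $n^{-1/4}$ for $\alpha<1/2$ and $n^{-1/2}$ for $\alpha>1/2$.

**Theorem 5.** *For this parameter space, $r(\mathcal G,\frac12)\asymp\dfrac{\log n}{\sqrt n}$ as $n\to\infty$.*

The argument for Corollary 1 gives $\Omega_2=O(\sqrt{\log n/n})$ and $\Omega_1=O(\log n/\sqrt n)$ here. So the median error has the order of $\Omega_1$ and not that of $\Omega_2$.

### 4.3. Nested spaces without adaptation

Let $m,s\ge2$. Name coordinates $v_0$ and $v_{j,a},w_{j,a}$ for $1\le j\le s$ and $1\le a\le m-1$. Define $M=1+s(m-1)$ convex spaces containing $0$ by

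$$\mathcal F_0=\{Tf=v_0,\ w=0\},$$

$$\mathcal F_{j,a}=\{Tf=v_{j,a},\ w_{j,a}\ge|v_{j,a}-v_0|^{j+1},\ \text{all other }w\text{-coordinates vanish}\}.$$

Let $\mathcal G_j$ be the union of $\mathcal F_0$ and all $\mathcal F_{l,a}$ with $l\le j$, and put $\mathcal G_0=\mathcal F_0$.

Consider two points at distance at most $\varepsilon\le1$. If they lie in the same space, their values of $T$ differ by at most $\varepsilon$. If $f\in\mathcal F_{l,a}$ and the other point lies in a different space, then $w_{l,a}(f)\le\varepsilon$, so $|Tf-v_0(f)|\le\varepsilon^{1/(l+1)}$. Among $m+1$ points of $\mathcal G_j$, two lie in the same space or two lie in $\mathcal G_{j-1}$. Therefore

$$\omega(\varepsilon,\mathcal G_j)\le3\varepsilon^{1/(j+1)},\qquad\omega_m(\varepsilon,\mathcal G_j)\le3\varepsilon^{1/j}.\tag{7}$$

These are the spaces used for Theorem 4(ii).

## 5. Proofs

By the Neyman–Pearson lemma, every event $A$, possibly randomized, satisfies

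$$P_g(A)\ge\Phi\big(\Phi^{-1}(P_f(A))-\|f-g\|/\sigma\big)\ge P_f(A)-\|f-g\|/\sigma.\tag{8}$$

We also need two lemmas.

**Lemma 1.** *Let $\mathcal K$ be a nonempty convex set of tuples $(x_a)$ in a Hilbert space, each with spread at least $\varepsilon>0$. There are vectors $u_a$ such that*

$$\sum_a u_a=0,\qquad\sum_a\|u_a\|=1,\qquad\sum_a\langle u_a,x_a\rangle\ge\varepsilon/2\ \text{ on }\mathcal K.$$

**Proof.** Separate $\mathcal K$ from the open convex set $\{\operatorname{spr}<\varepsilon\}$ by a functional $\sum_a\langle u_a,x_a\rangle$ with $\sum_a\|u_a\|=1$. The open set is invariant under common translations, so $\sum_au_a=0$. The supremum of the functional over that set is then $\varepsilon/2$. $\square$

Given $\Lambda>0$, let $\|Q\|_\Lambda$ be the maximum modulus of a polynomial $Q$ on the complex Euclidean ball of radius $\Lambda$. This norm is submultiplicative.

**Lemma 2.** *Let $X\sim N(x,I)$ in dimension at most $D$, where $|x|\le2\Lambda$ and $\Lambda$ exceeds a constant depending only on $D$. Let $Q_1,\dots,Q_m$ be real polynomials of degree at most $d$, where $1\le d\le\Lambda$, with $\sum_aQ_a=0$ and $\|Q_a\|_\Lambda\le1$. There is a randomized rule $\hat a(X)$, not depending on $x$, such that*

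$$P(\hat a=a)\ge\frac1m\Big(1+4^{-d}Q_a(x)-e^{-\Lambda^2/8}\Big),\qquad1\le a\le m.$$

**Proof.** Write $X=x+Z$, and let $W$ be an independent copy of $Z$. Define the real polynomials $\hat Q_a(y)=EQ_a(y+iW)$. Every nonconstant monomial in $Z+iW$ has mean zero, so $E\hat Q_a(X)=Q_a(x)$.

The maximum principle on complex lines gives $|Q_a(z)|\le\max(1,|z|/\Lambda)^d$. Also $(E|W|^{2d})^{1/2d}\le\sqrt{D+2d}\le\Lambda$. Minkowski's inequality then yields

$$|\hat Q_a(y)|\le4^d\quad\text{for }|y|\le3\Lambda,\qquad\big(E\hat Q_a(X)^2\big)^{1/2}\le4^d.$$

Choose $a$ with probability $m^{-1}\{1+4^{-d}\hat Q_a(X)\mathbf 1(|X|\le3\Lambda)\}$. These numbers are nonnegative and sum to one. By the Cauchy–Schwarz inequality, the truncation changes their means by at most $m^{-1}P(|Z|>\Lambda)^{1/2}\le m^{-1}e^{-\Lambda^2/8}$. $\square$

**Proof of Theorem 3.** Suppose that an estimator has success probability at least $p$ on every $\mathcal F_i$. For $d$-separated points, the events $A_a=\{|\hat T-Tg_a|\le d_{i_a}\}$ are disjoint. For any $x\in H$, one of them has $P_x(A_a)\le1/(m+1)$. By (8),

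$$\Phi^{-1}(p)\le\max_a\|g_a-x\|/\sigma-z_{1/(m+1)}.$$

Minimizing over $x$ and over the points gives the upper bound.

For the lower bound we may assume that $0<\varepsilon:=\varepsilon_m(d)<\infty$. (If $\varepsilon=0$ the bound is trivial. If $\varepsilon=\infty$, the argument below applies with every pair retained.) For $\mathbf i=(i_0,\dots,i_m)$ consider the convex set

$$\mathcal K_{\mathbf i}=\{(g_a):\ g_a\in\mathcal F_{i_a},\ \ Tg_{a-1}+d_{i_{a-1}}<Tg_a-d_{i_a}\text{ for }1\le a\le m\}.$$

If it is nonempty, let $u^{\mathbf i}_a$ be given by Lemma 1. *Retain* a pair $(g,i)$ with $g\in\mathcal F_i$ if

$$\langle u_a^{\mathbf i},g-Y\rangle<\tfrac\varepsilon2\|u_a^{\mathbf i}\|\qquad\text{whenever }i_a=i\text{ and }u_a^{\mathbf i}\ne0.$$

There are at most $(m+1)k^m$ conditions, and the true pair violates each with probability $\Phi(-\varepsilon/2\sigma)$.

If all members of a tuple in $\mathcal K_{\mathbf i}$ were retained, summing over $a$ would give $\sum_a\langle u^{\mathbf i}_a,g_a\rangle<\varepsilon/2$, a contradiction. So among the intervals $[Tg-d_i,Tg+d_i]$ of retained pairs, no $m+1$ are pairwise disjoint. In particular their union is bounded.

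These intervals can be pierced by $m$ points, by the classical greedy argument. Put $t_0=-\infty$. Let $t_l$ be the infimum of the right endpoints of the retained intervals lying strictly to the right of $t_{l-1}$, and stop when there are none. If an interval lay strictly to the right of $t_m$, working backwards would produce $m+1$ disjoint intervals. Hence there are at most $m$ points $t_l$, and every retained interval contains one of them.

The $t_l$ are upper semicontinuous functions of finitely many linear statistics, and so are measurable. Report one of them uniformly at random, or $0$ if there are none. $\square$

**Proof of Theorem 1.** Take all $d_i$ equal to a number $d$. If $d=\frac12\omega_m(2z_\eta\sigma,\mathcal G)<\infty$, then $\varepsilon_m(d)\ge2z_\eta\sigma$. Theorem 3 gives an estimator with success probability at least $\{1-(m+1)k^m\eta\}/m=1-\alpha$.

Conversely, put $z=z_\alpha+z_{1/(m+1)}>0$ and let $d<\frac12\omega_m(2z\sigma,\mathcal G)$. There is a tuple with gap greater than $2d$ and spread at most $2z\sigma$. Shrinking it slightly shows that $\varepsilon_m(d)<2z\sigma$. Hence $p_n(d)<\Phi(z_\alpha)=1-\alpha$. $\square$

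**Proof of Theorem 2.** Take the common point to be $0$.

*Lower bound.* Suppose that an estimator has error at most $t$ with probability at least $1/m$ throughout $\mathcal G$, and that $\Omega_2>2Kt$ for some $K\ge1$. Dividing a suitable tuple by $K$, we obtain $\lambda\ge1$ and points with gap greater than $2t$ such that

$$\|g_a-g_1\|\le\sigma e^{-\lambda^2}/K\quad(1\le a\le m),\qquad\|g_0-g_1\|\le\sigma\lambda.$$

The events $A_a=\{|\hat T-Tg_a|\le t\}$ are disjoint, so (8) gives

$$1\ge\sum_{a=0}^mP_{g_1}(A_a)\ge1-\frac mKe^{-\lambda^2}+\Phi(-z_{1/m}-\lambda).$$

Since $\inf_{\lambda\ge1}e^{\lambda^2}\Phi(-z_{1/m}-\lambda)>0$, this is impossible for a sufficiently large $K=K(m)$.

*Upper bound.* Let $p=2$ under either condition for (4), and $p=1$ otherwise. We may assume that $0<\Omega_p<\infty$, since $\Omega_p=0$ forces $T$ to be constant on $\mathcal G$.

Adding and subtracting independent noise gives two independent observations $Y=f+\xi$ and $Y'=f+\xi'$ with noise level $\sqrt2\sigma$. Choose units in which this level is $1$. Fix

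$$\theta=\frac1{2mk^m},\quad L=\sqrt{m/\theta},\quad\kappa=1+2L,\quad\rho=2K\Omega_p,\quad\rho'=2\kappa\rho.$$

Here $K$ is a large constant depending on $k$ and $m$, chosen last. Constants denoted by $C$ below depend on $k$ and $m$ but not on $K$.

*Step 1: reduction to bounded dimension.* For each integer $j\ge1$ define the open convex set

$$O_j=\{(x_0,\dots,x_m):\ \operatorname{spr}(x_1,\dots,x_m)<Ke^{-j^p},\ \operatorname{spr}(x_0,\dots,x_m)<Kj\}.$$

By (2), a tuple from $\mathcal G$ lying in $O_j$ has gap at most $\sqrt2K\Omega_p<\rho$.

The tuples from $\mathcal G$ with gap at least $\rho$ form a union of at most $(m+1)!\,k^{m+1}$ convex sets, indexed by the spaces and by the order of the values $Tg_a$. Separate each of these sets from $O_j$ by a linear functional. Let $\Pi_j$ be the orthogonal projection onto the span of all components of these functionals. Its rank is at most $D=D(k,m)$, and applying it to each entry of a tuple leaves the functionals unchanged. Hence

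$$g_a\in\mathcal G,\ \ \operatorname{gap}(g_0,\dots,g_m)\ge\rho\quad\Longrightarrow\quad(\Pi_jg_0,\dots,\Pi_jg_m)\notin O_j.\tag{9}$$

*Step 2: choosing a scale from the first observation.* Put $\Psi(x)=\sup_{j\ge1}(\|\Pi_jx\|-j)$. This function is convex and changes by at most $\|h\|$ under a shift by $h\in H$. A union bound gives

$$P(\Psi(\xi)>\sqrt D+t)\le\sum_{j\ge1}e^{-(t+j)^2/2}\le e^{-t^2/2},\qquad t\ge0.$$

If no $m+1$ points of $\mathcal G$ have gap at least $\rho'$, the interval $T(\mathcal G)$ has length at most $m\rho'$, and a constant estimator suffices. Otherwise define

$$\Lambda=\inf\Big\{\max_a\Psi(Y-h_a):\ h_a\in\mathcal G,\ \operatorname{gap}(h_0,\dots,h_m)\ge\rho'\Big\}.$$

This is measurable by separability, and finite almost surely. By (9) with $j=1$ we have $2(\Lambda+1)\ge K/e$, so $\Lambda\ge K/6$ for large $K$.

Let $\Lambda_0\ge K/6$ be a median of $\Lambda$ under $f$, and let

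$$E=\{\Lambda_0/2\le\Lambda\le3\Lambda_0/2,\ \ \Psi(\xi)<\Lambda_0/2\}.$$

Since $\Lambda$ is $1$-Lipschitz under shifts in $H$, Gaussian concentration [2] gives $P(|\Lambda-\Lambda_0|>t)\le2e^{-t^2/2}$. Hence $P(E^c)\le3e^{-\Lambda_0^2/32}$ for large $K$.

We shall construct an estimator such that

$$P_f\big(|\hat T-Tf|\le C\rho'\ \big|\ Y\big)\ge\frac1m+e^{-\Lambda^2/100}\qquad\text{whenever }\Psi(Y-f)<\Lambda.\tag{10}$$

The condition in (10) holds on $E$. The unconditional success probability is then at least

$$\frac1m+e^{-9\Lambda_0^2/400}-3e^{-\Lambda_0^2/32},$$

which is at least $1/m$ for large $K$. So it remains to prove (10), and from now on $Y$ is fixed.

*Step 3: clusters.* The sets $B_i=\{g\in\mathcal F_i:\Psi(Y-g)<\Lambda\}$ are convex. Discard the empty ones; if all are empty, (10) is vacuous. Their union contains no $m+1$ points with gap at least $\rho'$. So each interval $T(B_i)$ has length at most $m\rho'$.

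Pick $g_i^*\in B_i$, and link $i$ with $i'$ if $|Tg_i^*-Tg_{i'}^*|\le(2Lm+1)\rho'$. Call the connected components *clusters*. There are at most $m$ of them. For cluster $a$, let $t_a=Tg_i^*$ for one of its members $i$. Then $|t_a-Tg|\le C\rho'$ for every $g$ in any $B_i$ of that cluster.

The estimator reports one of the $t_a$. If there are fewer than $m$ clusters, a uniform choice succeeds with probability at least $1/(m-1)$, which gives (10). Assume therefore that there are exactly $m$.

Put $j=\lceil3\Lambda/K\rceil$, so that $j\le9\Lambda/K$, and let

$$\delta=e^{-(9\Lambda/K)^p},\qquad\gamma=\frac\delta{12m\Lambda},\qquad\tilde B_i=\Pi_j(B_i-Y).$$

Each $\tilde B_i$ lies in the ball of radius $\Lambda+j\le2\Lambda$. We claim that for $g_1,\dots,g_m\in\kappa\mathcal G$,

$$\operatorname{gap}(g_1,\dots,g_m)\ge\rho',\ \ \max_a\|\Pi_j(g_a-Y)\|\le\kappa(\Lambda+j)\ \Longrightarrow\ \operatorname{spr}(\Pi_jg_1,\dots,\Pi_jg_m)\ge\delta.\tag{11}$$

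To see this, choose $h_0,\dots,h_m\in\mathcal G$ with gap at least $\rho'$ and $\Psi(Y-h_b)<\Lambda+1$. Each $Tg_a$ is at distance less than $\rho'/2$ from at most one $Th_b$. So one of these points, say $h$, satisfies $\operatorname{gap}(h,g_1,\dots,g_m)\ge\rho'/2=\kappa\rho$.

After division by $\kappa$, this tuple lies in $\mathcal G$ and has gap at least $\rho$. Its projection has spread at most $2(\Lambda+1+j)$, which is less than $Kj$ when $K>12$. By (9), the last $m$ projected points have spread at least $Ke^{-j^p}\ge\delta$. This proves (11).

*Step 4: separating polynomials.* We construct real polynomials $Q_1,\dots,Q_m$ on the range of $\Pi_j$, of degree at most $d$, such that

$$\sum_aQ_a=0,\qquad\|Q_a\|_\Lambda\le1,\qquad Q_a\ge\gamma^{Cd}\text{ on }\tilde B_i\text{ for every }i\text{ in cluster }a.\tag{12}$$

Here $d\le C\log(1/\gamma)$ if $p=1$, and $d\le C$ if $p=2$.

A *transversal* $\tau=(i_1,\dots,i_m)$ picks one index $i_a$ from each cluster $a$. There are at most $k^m$ transversals. Fix one. Points $g_a\in B_{i_a}$ have gap at least $\rho'$, so by (11) every tuple in $\prod_a\tilde B_{i_a}$ has spread at least $\delta$.

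Take $u_a$ from Lemma 1, and let $c_a=\inf_{x\in\tilde B_{i_a}}\langle u_a,x\rangle$. Then $|c_a|\le2\Lambda$, and the average $\bar c$ of the $c_a$ is at least $\delta/2m$. The affine functions

$$\ell_a(x)=\frac{\langle u_a,x\rangle-c_a+\bar c}{6\Lambda}$$

satisfy $\sum_a\ell_a=0$, $\|\ell_a\|_\Lambda\le1$, and $\gamma\le\ell_a\le1$ on $\tilde B_{i_a}$. If $k\le m$, each cluster is a single index, and $Q_a=\ell_a$ satisfies (12).

In the other cases we first find, for each transversal, nonnegative polynomials $q_1^\tau,\dots,q_m^\tau$ of degree at most $d_0$, with sum $q^\tau$, such that

$$\|q_a^\tau\|_\Lambda\le C^{d_0},\qquad q^\tau\ge\gamma^{Cd_0}\text{ everywhere},\qquad q_a^\tau\le\theta q^\tau\text{ on }\tilde B_{i_a}.\tag{13}$$

*General spaces.* Let $J=\lceil\log_2(1/\gamma)\rceil$, and fix a positive integer $b$ with $9^{-b}\le\theta/2$. Following [14,1], put

$$U(t)=\prod_{l=0}^J(t+2^{-l})^{2b},\qquad V(t)=U(t)+U(-t).$$

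For $t\ge0$, each factor of $U(-t)$ is at most the corresponding factor of $U(t)$. For $\gamma\le t\le1$ there is an $l\le J$ with $2^{-l}\le t\le2^{1-l}$, and so $U(-t)\le9^{-b}U(t)$. Also $V(t)\ge U(0)\ge(\gamma/2)^{2b(J+1)}$ for all $t$. Define

$$q_a^\tau=U(-\ell_a)\prod_{a'\ne a}V(\ell_{a'}).$$

At every point some $\ell_a$ is nonpositive, so $q^\tau\ge\frac12\prod_aV(\ell_a)$. On $\tilde B_{i_a}$ we have $q_a^\tau\le9^{-b}\prod_{a'}V(\ell_{a'})$. Thus (13) holds with $d_0=2bm(J+1)\le C\log(1/\gamma)$.

*Symmetric spaces.* The enlarged convex set $B_i^+=g_i^*+L(B_i-B_i)$ lies in $\kappa\mathcal F_i$. Its points satisfy $|Tg-Tg_i^*|\le Lm\rho'$ and $\|\Pi_j(g-Y)\|\le\kappa(\Lambda+j)$. So (11) applies to $\prod_aB^+_{i_a}$, and we may take $u_a$ from Lemma 1 for the set $\prod_a\Pi_j(B^+_{i_a}-Y)$.

Put $x_a^*=\Pi_j(g^*_{i_a}-Y)$ and $\Delta=\sum_a\langle u_a,x_a^*\rangle\ge\delta/2$. For $x\in\tilde B_{i_a}$, replace $x^*_a$ by $x_a^*\pm L(x-x_a^*)$ and keep the other entries fixed. The resulting tuples remain in the product set, which shows that $|\langle u_a,x_a^*-x\rangle|\le\Delta/L$. Define

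$$q_a^\tau(x)=\Big(\frac{\langle u_a,x_a^*-x\rangle}{3\Lambda}\Big)^2.$$

Since $\sum_a\langle u_a,x_a^*-x\rangle=\Delta$ for every $x$, we have $q^\tau\ge\Delta^2/(9m\Lambda^2)\ge\gamma^2$. On $\tilde B_{i_a}$ we get $q_a^\tau\le(m/L^2)q^\tau=\theta q^\tau$. Thus (13) holds with $d_0=2$.

*Combining the transversals.* Expand

$$R=\prod_\tau q^\tau=\sum_{(a_\tau)}\ \prod_\tau q^\tau_{a_\tau}.$$

In the term indexed by $(a_\tau)$, say that each transversal $\tau$ *strikes out* its $a_\tau$-th member. Some cluster then has all of its members struck out. Otherwise one surviving member from each cluster would form a transversal, and that transversal strikes out one of its own members.

Assign each term to the first such cluster, and let $R_a$ be the sum of the terms assigned to cluster $a$. Let $x\in\tilde B_i$ with $i$ in cluster $a$. Every term of $R_a$ strikes out $i$, so (13) gives

$$R_a(x)\le\sum_{\tau\ni i}\frac{q_a^\tau(x)}{q^\tau(x)}R(x)\le k^m\theta R(x)=\frac{R(x)}{2m}.$$

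The polynomials $R/m-R_a$ therefore sum to zero, and the $a$-th is at least $R/2m$ on cluster $a$. They have degree at most $d=k^md_0$ and norm at most $C^d$. Also $R\ge\gamma^{Cd}$. Dividing them by the common factor $C^d$ gives (12).

*Step 5: using the second observation.* Given $Y$, the vector $X=\Pi_j(Y'-Y)$ is normal with mean $\Pi_j(f-Y)$ and identity covariance. This mean lies in $\tilde B_i$ when $f\in B_i$. Recall that

$$\log(1/\gamma)=(9\Lambda/K)^p+\log(12m\Lambda),\qquad\Lambda\ge K/6.$$

For either value of $p$, it follows that $d/\Lambda$ and $d\log(1/\gamma)/\Lambda^2$ tend to zero as $K\to\infty$, uniformly in $\Lambda\ge K/6$. For large $K$ we thus have $d\le\Lambda$ and $4^{-d}\gamma^{Cd}\ge e^{-\Lambda^2/200}$. By Lemma 2, the cluster of $f$ is selected with probability at least

$$\frac1m\Big(1+e^{-\Lambda^2/200}-e^{-\Lambda^2/8}\Big)\ge\frac1m+2e^{-\Lambda^2/100}.$$

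It remains to make the choices measurable in $Y$. The spare factor $2$ allows the coefficients of the $Q_a$ to be taken rational, and the $t_a$ can be taken rational after increasing $C$. Take the first such choice, in a fixed enumeration, for which (10) holds for all $f\in\bigcup_iB_i$. This property can be checked on a countable dense subset of $\{(g,Tg):g\in\mathcal G\}$, so the resulting estimator is measurable. $\square$

**Proof of Theorem 4.** (i) By Theorem 1, $r(\mathcal G_j,\alpha)\ge c\,\omega_m(\sigma,\mathcal G_j)$. Indices $j$ with an infinite modulus may therefore be dropped. Call the least $j$ with $i\le k_j$ the *level* of $i$. For $K\ge1$, put $d_i=K\omega_m(\sigma,\mathcal G_j)$ when $i$ has level $j$.

Consider $d$-separated points with spread at most $K\sigma$. Take all those of level $j$, together with one of lower level if there is any. These points lie in $\mathcal G_j$, and their gap exceeds $K\omega_m(\sigma,\mathcal G_j)\ge\omega_m(K\sigma,\mathcal G_j)$. So there are at most $m$ of them.

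The lowest occupied level thus contributes at most $m$ points, and every other level at most $m-1$. The total is at most $M$, which means that $\varepsilon_M(d)\ge K\sigma$. Theorem 3 with $K$ large gives (5).

(ii) Use the spaces of Section 4.3. By (7), Theorem 1 and Corollary 1,

$$r(\mathcal G_j,\alpha)=O\big((\sigma\log n)^{1/j}\big).$$

Put $\zeta=\sigma/\log n$, and choose one point in each of the $M$ spaces as follows. All points have $v_0=0$ and $v_{j,a}=a\zeta^{1/(j+1)}$. The point in $\mathcal F_{j,a}$ has $w_{j,a}=a^{j+1}\zeta$. All tails have norm at most $\zeta$.

The spread of these points is $O(\zeta)=o(\sigma)$, and their values of $T$ are $0$ and the numbers $a\zeta^{1/(j+1)}$. Give $\mathcal F_{j,a}$ the precision $Cr(\mathcal G_j,\alpha)=o(\zeta^{1/(j+1)})$, and give $\mathcal F_0$ the precision $Cr(\mathcal G_1,\alpha)$. For large $n$ the $M$ points are separated. Theorem 3 bounds the success probability by $\Phi(o(1)-z_{1/M})=1/M+o(1)$. $\square$

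**Proof of Theorem 5.** The upper bound follows from Corollary 1.

For the lower bound we use Sherstov's theorem [15, Theorem 1.10 in the arXiv version]: a real polynomial whose sign on $\{-1,1\}^N\times\{-1,1\}^N$ represents the conjunction of the two majority functions has degree at least $c\log N$, for an absolute constant $c>0$.

For odd $N$, let $\Gamma$ be the set of pairs of odd integers in $[-N,N]$. Let $\Gamma_+$ consist of the pairs with both entries positive, and put $\Gamma_-=\Gamma\setminus\Gamma_+$. Substituting the two coordinate sums shows that no polynomial of degree at most $d=\lceil c\log N\rceil-1$ is positive on $\Gamma_+$ and negative on $\Gamma_-$. So the convex hulls of the corresponding vectors of monomials intersect. That is, there are probability measures $\mu_\pm$ on $\Gamma_\pm$ whose moments agree up to order $d$.

Let $N\asymp\sigma^{-1/4}$ and $t=c_1\sigma\log n$. For $y\in\Gamma$, let $f_y$ have named coordinates $(t,0,t^2y_1,t^2y_2)$. If $y\in\Gamma_+$, give it a tail with sum $t$, so that $f_y\in\mathcal F_1$. If $y\in\Gamma_-$, give it a zero tail, so that $f_y\in\mathcal F_2\cup\mathcal F_3$. Let $P_\pm$ be the mixtures of $P_{f_y}$ under $\mu_\pm$.

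The vector $\vartheta=t^2y/\sigma$ satisfies $|\vartheta|^2\le\sigma$ for large $n$. Let $p_\pm$ be the densities under $P_\pm$ of the two observed $w$-coordinates divided by $\sigma$, and let $\varphi$ be the standard normal density on the plane. The Hermite expansion gives

$$\Big(\int|p_+-p_-|\Big)^2\le\int\frac{(p_+-p_-)^2}\varphi=\sum_{l>d}\frac{\|E_{\mu_+}\vartheta^{\otimes l}-E_{\mu_-}\vartheta^{\otimes l}\|^2}{l!}\le4e\,\sigma^{d+1}.$$

The tails can be given arbitrarily small norm. So for large $n$ the total variation distance between $P_+$ and $P_-$ is at most $e^{-c_2\log^2n}$, where $c_2>0$ does not depend on $c_1$.

Let $g\in\mathcal F_2$ have named coordinates $(t,-t,0,0)$ and a tail of small norm with sum $-t$. For large $n$, $\|g-f_y\|\le2t$ for all $y\in\Gamma_-$.

Suppose that an estimator has error at most $t/3$ with probability at least $1/2$ throughout $\mathcal G$. The events $A_u=\{|\hat T-u|\le t/3\}$, for $u=0,t,-t$, are disjoint. By (8),

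$$1\ge P_-(A_0)+P_-(A_t)+P_-(A_{-t})\ge\frac12+\Big(\frac12-e^{-c_2\log^2n}\Big)+\Phi(-2c_1\log n).$$

This is false for large $n$ if $2c_1^2<c_2$. Hence $r(\mathcal G,\frac12)\ge t/3$. $\square$

## References

[1] R. Beigel, N. Reingold, D. Spielman, PP is closed under intersection, J. Comput. System Sci. 50 (1995) 191–202.

[2] V.I. Bogachev, Gaussian Measures, American Mathematical Society, Providence, 1998.

[3] T.T. Cai, M.G. Low, Minimax estimation of linear functionals over nonconvex parameter spaces, Ann. Statist. 32 (2004) 552–576.

[4] T.T. Cai, M.G. Low, On adaptive estimation of linear functionals, Ann. Statist. 33 (2005) 2311–2343.

[5] T.T. Cai, M.G. Low, Adaptation under probabilistic error for estimating linear functionals, J. Multivariate Anal. 97 (2006) 231–245.

[6] T.T. Cai, M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011) 1012–1041.

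[7] M. Charikar, J. Steinhardt, G. Valiant, Learning from untrusted data, in: Proc. 49th ACM Symposium on Theory of Computing, 2017, pp. 47–60.

[8] D.L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994) 238–270.

[9] D.L. Donoho, R.C. Liu, Geometrizing rates of convergence, III, Ann. Statist. 19 (1991) 668–701.

[10] A. Juditsky, A. Nemirovski, Near-optimal recovery of linear and N-convex functions on unions of convex sets, Inf. Inference 9 (2020) 423–453.

[11] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454–466.

[12] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999) 221–253.

[13] T. Ma, K.A. Verchand, R.J. Samworth, High-probability minimax lower bounds, arXiv:2406.13447, 2024.

[14] D.J. Newman, Rational approximation to $|x|$, Michigan Math. J. 11 (1964) 11–14.

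[15] A.A. Sherstov, The intersection of two halfspaces has high threshold degree, SIAM J. Comput. 42 (2013) 2329–2374; arXiv:0910.1862.

[16] N. Zlatanov, A. Gohari, F. Shahrivari, M. Rudakov, List estimation, arXiv:2603.25280, 2026.

[17] Lower bounds for list estimation, preprint, arXiv:2612.38721, 2026.
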